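\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{The detection boundary for structural change points in dynamic networks with unknown smooth links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The connection probabilities of a dynamic network can change at every time point while its latent structure stays fixed. We determine how small a structural change can be detected in this situation, without a low-rank assumption. Each of $n$ nodes has a position in $[-1,1]^d$, and each of $T$ layers has its own unknown $\beta$-H\"older link function, where $\beta\ge2$ and $\beta>1+d/2$. We assume that the links separate positions, that the positions fill the cube at a fixed resolution, and that each layer has at least a large constant number of expected edges. A change is measured by the mean squared displacement of the nodes, modulo smooth maps. Let $\Delta$ be the spacing between changes, $\rho$ the sparsity and $D=n\rho\Delta$. When $\Delta$ diverges, $T/\Delta$ is bounded and $\log n\le D\le n^{\beta/d-1/2}$, the minimax detection boundary is of exact order
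\[
\frac{1}{\sqrt n\,D}+\frac{1}{(D\log n)^{\beta}} .
\]
The second term is the price of not knowing the links. For larger $D$ we find the boundary up to a factor $n^{\epsilon}$, and for unbounded $T/\Delta$ the same changes are detected if the spacing is larger by a factor $\log(T/\Delta)$. The results are information-theoretic: the proposed procedure uses exhaustive search.
\end{abstract}

\section{Introduction}

A central task in the analysis of dynamic networks is to find the times at which the organization of the nodes changes. Much of the theory concerns changes in the probability matrix, which is taken to be constant between change points \citep{Zhao2019,Bhattacharjee2020,Wang2021}. \citet{Zhang2023} argued that this is often the wrong target, since connection probabilities may fluctuate from week to week around a stable structure. They proposed the model $\bm P_t=\rho\bm V^{(k)}\bm M_t(\bm V^{(k)})^\top$, in which $\bm M_t$ varies freely and only a change of the subspace counts; see also \citet{Zhang2025}. Write $\Delta$ for the minimum spacing, $\delta$ for the squared magnitude of a change, and $D=n\rho\Delta$ for the order of the number of edges that a node collects over $\Delta$ layers. For diverging degrees and singular values of $\bm M_t$ of order $n$, their signal condition is $D\delta\succ\log^2(n+T)$.

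This model frees the connection probabilities only within a known family, as every layer must be a bilinear function of the same few node features. Many latent space models \citep{Hoff2002} do not have this form. If the bandwidth of a Gaussian link or the slope of a logistic link drifts, the eigenspaces of $\bm P_t$ generally move although no node does. The question behind the subspace model is therefore still to be answered: how well can a movement of the nodes be told apart from an arbitrary change in the rule by which they connect?

The closest results concern two samples. For two networks of fixed rank, \citet{Brahma2026} showed that the minimax rate for testing equality of the subspaces is $1/(n^{3/2}\rho)$ when $n\rho\succ\sqrt n$. This is $1/(\sqrt nD)$ with $\Delta=1$. \citet{WangTang2020} allowed the two links to be unknown monotone functions of distance, and proved consistency against changes whose magnitude does not vanish. We know of no earlier detection rate for general smooth links.

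In this paper, each layer has its own unknown $\beta$-H\"older link, with no restriction on its rank and no regularity over time. Assume that $\beta\ge2$ and $\beta>1+d/2$, where $d$ is the latent dimension, that the links separate positions, that the positions are well spread, and that $n^2\rho$ exceeds a constant. For $T\simeq\Delta\to\infty$ and $\log n\le D\le n^{\beta/d-1/2}$, we prove that the detection boundary is
\begin{equation}\label{eq:boundary}
\delta^\circ=\frac{1}{\sqrt n\,D}+\frac{1}{(D\log n)^{\beta}},
\end{equation}
with no logarithmic gap between the upper and lower bounds. If $D^{\beta-1}(\log n)^\beta\succeq\sqrt n$, the rate is the one known for fixed rank. Below this level the second term dominates, and it has the following explanation. The edges of one node reveal its position to accuracy $D^{-1/2}$, and $n$ nodes together resolve the distribution of positions down to the scale $h=(D\log n)^{-1/2}$. A smooth link can oscillate on this scale with amplitude $h^\beta$, and such an oscillation looks like independent displacements of the nodes. In both regimes, the detectable displacements are much smaller than $D^{-1/2}$.

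The method embeds the nodes separately in two time windows and tests whether one embedding is a smooth function of the other. This is a regression problem with errors in variables \citep{Fan1993,Genovese2012} in which the error law is unknown and differs between nodes. Several ingredients come from elsewhere. The embedding starts from least squares over block models \citep{Gao2015,Pensky2019}. The pairing of polynomial approximation with moment matching follows \citet{Lepski1999} and \citet{Cai2011}, and the random sign mixture behind the first term of \eqref{eq:boundary} is classical \citep{Ingster2003}. The scale $(D\log n)^{-1/2}$ appears for binomial mixtures in \citet{Vinayak2019}. Fits on different sets of nodes are joined by the finiteness principle of \citet{Fefferman2005a,Fefferman2005b}.

Section 2 describes the model and the method. Section 3 gives the consistency result, the impossibility result and the resulting boundary. Section 4 discusses what remains open, and the Appendix contains the proofs.

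\paragraph{Notations.} Let $[n]=\{1,\dots,n\}$. We write $a\prec b$, $a\preceq b$ and $a\simeq b$ for $a=o(b)$, $a=O(b)$ and $a\preceq b\preceq a$, as $n\to\infty$. The Euclidean norm is $|\cdot|$ and the first coordinate vector is $\bm e_1$. For $\gamma>0$ and $\ell=\lceil\gamma\rceil-1$, the H\"older norm $\|g\|_\gamma$ is the maximum of the supremum norms of the partial derivatives of $g$ of order at most $\ell$ and the $(\gamma-\ell)$-H\"older constants of those of order $\ell$. For vector-valued $g$ we take the maximum over coordinates. A trigonometric polynomial of degree $N$ is a function $\sum_\omega g_\omega e^{\mathrm i\omega^\top x}$, where $\omega$ ranges over integer vectors with entries in $[-N,N]$.

\section{Proposed method}

Let $\X=[-1,1]^d$ and $\rho\in(0,1]$. We observe symmetric adjacency matrices $\bm A_1,\dots,\bm A_T$ on the node set $[n]$. There are $K\ge0$ change points, with $1=\tau_0<\tau_1<\dots<\tau_K<\tau_{K+1}=T+1$, and configurations $\xi^{(1)},\dots,\xi^{(K+1)}\in\X^n$. For $t$ in the segment $[\tau_{k-1},\tau_k)$,
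\begin{equation}\label{eq:model}
A_{t,ij}\sim\mathrm{Bernoulli}\big(\rho f_t(\xi^{(k)}_i,\xi^{(k)}_j)\big),
\end{equation}
independently over $t$ and $i<j$. The symmetric links $f_t:\X^2\to[0,1]$ and the configurations are unknown.

If $\xi'_i=g(\xi_i)$ for a smooth map $g$, then a link $f$ applied to $\xi'$ equals the smooth link $f(g(\cdot),g(\cdot))$ applied to $\xi$. A change must therefore be measured modulo smooth maps. For a constant $\Lambda$, define
\begin{gather*}
\dd_\Lambda(\xi'\mid\xi)=\inf_{g:\X\to\R^d,\ \|g\|_\beta\le\Lambda}\ \frac1n\sum_{i=1}^n|\xi'_i-g(\xi_i)|^2,\\
\delta(\xi,\xi')=\max\{\dd_\Lambda(\xi'\mid\xi),\ \dd_\Lambda(\xi\mid\xi')\}.
\end{gather*}
With affine maps in place of smooth ones, this would measure the distance between the column spaces of $(\bm 1,\xi)$ and $(\bm 1,\xi')$, as in \citet{Zhang2023}.

\subsection{Two detection statistics}

We use a set $S$ of reference nodes to assign coordinates to all other nodes. The reference nodes themselves go untested, and the next lemma shows that boundedly many choices of $S$ make up for this. Let $\dd^S_\lambda$ be defined as $\dd_\lambda$, with the terms $i\in S$ omitted from the sum.

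\begin{lemma}\label{lem:glue}
There are constants $M$ and $C$, depending only on $d$ and $\beta$, such that for every partition $S_1,\dots,S_M$ of $[n]$, all $\xi,\xi'\in\X^n$ and all $\lambda>0$,
\[
\dd_{C\lambda}(\xi'\mid\xi)\le C\sum_{l=1}^M\dd_\lambda^{S_l}(\xi'\mid\xi).
\]
\end{lemma}

Let $I$ and $I'$ be disjoint windows of $L$ layers each. Draw a uniformly random partition $S_1,\dots,S_M$ of $[n]$ into sets whose sizes differ by at most one, and let $S$ be one of them. The construction has tuning constants $m$, $c_N$, $\Lambda_1$ and $\Lambda_2$.

We first fit a block model to the edges within $S$. Let $(\widehat z,\widehat{\bm\Theta})$ minimize
\begin{equation}\label{eq:ls}
\sum_{t\in I}\ \sum_{i,j\in S,\,i<j}\big(A_{t,ij}/\rho-\Theta_t(z_i,z_j)\big)^2
\end{equation}
over labels $z\in[m]^S$ and symmetric $m\times m$ matrices $\bm\Theta_t$ with entries in $\{0,1/m,\dots,1\}$. For $e=(t,j)\in\mathcal E=I\times S$, let $W_e\in[0,1]^m$ be column $\widehat z_j$ of $\widehat{\bm\Theta}_t$, and draw $s_e$ uniformly from $\{1,2\}$, independently of everything else. For $i\notin S$ and $s\in\{1,2\}$, set
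\[
Z^s_{ie}=\frac{2\cdot1\{s_e=s\}}{\rho|\mathcal E|}A_{t,ij}W_e,\qquad \widehat a^s_i=\sum_{e\in\mathcal E}Z^s_{ie}.
\]
Let $\widehat b^s_i$ be defined as $\widehat a_i^s$, using the window $I'$. Each node outside $S$ now has two sets of noisy coordinates in each window.

If no node has moved, the mean of $\widehat b^s_i$ is a smooth function $g$ of the mean of $\widehat a^s_i$. The plug-in value $g(\widehat a^s_i)$ is too biased for our purpose, so we replace each Fourier mode by a product over edges. Let
\[
N=\Big\lfloor c_N\sqrt{nL\min\{1,\rho\log n\}}\Big\rfloor,
\]
and let $\mathcal G$ consist of the trigonometric polynomials $g:\R^m\to\R^m$ of degree $N$ with $\|g\|_\beta\le\Lambda_1$. For $g\in\mathcal G$, define the residuals
\begin{equation}\label{eq:residual}
\widehat R^s_i(g)=\widehat b^s_i-\sum_\omega g_\omega\prod_{e\in\mathcal E}\big(1+\mathrm i\omega^\top Z^s_{ie}\big).
\end{equation}
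The product imitates the identity $\E(1+z)^Y=e^{z\E Y}$ for a Poisson variable $Y$, and requires no knowledge of the edge probabilities.

Finally, let $\mathcal U$ consist of the maps $u:\R^m\to\R^m$ with $\|u\|_{\beta-1}\le\Lambda_2(nL)^{-1/2}$, and put
\begin{equation}\label{eq:stat}
\widehat\Pi(I'\mid I;S)=\min_{g\in\mathcal G}\ \sup_{u\in\mathcal U}\ \frac1n\sum_{i\notin S}\widehat R^1_i(g)^\top\big\{\widehat R^2_i(g)+u(\widehat a^1_i)\big\}.
\end{equation}
Multiplying residuals from the two halves of the edges removes their variance. The two halves have slightly different means, and the supremum over $u$ corrects for this. The forward and backward detection statistics are
\[
\widehat\Pi_{fw}=\max_{l\in[M]}\widehat\Pi(I'\mid I;S_l),\qquad \widehat\Pi_{bw}=\max_{l\in[M]}\widehat\Pi(I\mid I';S_l),
\]
and we write $\widehat\Pi(I,I')$ for their maximum. The first responds when similar nodes separate, and the second when different nodes merge.

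\subsection{Detection algorithm}

\noindent\textbf{Algorithm 1.} The inputs are $\rho$, a window length $L$, a number of repetitions $\nu$ and a threshold $b$.
\begin{enumerate}
\item Divide the time axis into $P=\lfloor T/(\nu L)\rfloor$ consecutive blocks of length $\nu L$, discarding the remainder. Divide block $p$ into windows $I_{p,1},\dots,I_{p,\nu}$ of length $L$.
\item For $2\le p\le P-1$ and $v\in[\nu]$, compute $\widehat\Pi(I_{p-1,v},I_{p+1,v})$ with fresh randomization. Flag block $p$ if more than $\nu/2$ of its $\nu$ values exceed $b$.
\item For each maximal run of consecutive flagged blocks, output its first time point. Denote the outputs by $\widehat\tau_1<\dots<\widehat\tau_{\widehat K}$.
\end{enumerate}

\section{Theory}

Throughout, $d$ and $\beta$ are fixed, with
\[
\beta\ge2\quad\text{and}\quad\beta>1+d/2 .
\]
The positive constants $B$, $\alpha$, $r_0$, $\pi_0$ and $\Lambda$ are also fixed, whereas $T$, $\rho$, $\Delta$ and $\delta$ may depend on $n$.

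\begin{assumption}\label{as:link}
For every $k\in[K+1]$, $t\in[\tau_{k-1},\tau_k)$ and $x,x',y\in\X$,
\[
\|f_t(\cdot,y)\|_\beta\le B\quad\text{and}\quad\frac1n\sum_{j=1}^n\big\{f_t(x,\xi^{(k)}_j)-f_t(x',\xi^{(k)}_j)\big\}^2\ge\alpha^2|x-x'|^2 .
\]
\end{assumption}

The second inequality says that different positions produce different connection profiles. It takes the place of the lower bound on the singular values of $\bm M_t$ in the subspace model. Nothing relates $f_t$ to $f_{t+1}$, so the layers may, for example, alternate between assortative and disassortative links of different shapes.

\begin{assumption}\label{as:design}
For every $k\in[K+1]$, every ball of radius $r_0$ centered in $\X$ contains $\xi_i^{(k)}$ for at least $\pi_0n$ nodes $i$.
\end{assumption}

This is a condition at one fixed scale, and positions may be tied or clustered arbitrarily below it. For a suitable $\pi_0$, a sample from a density bounded away from zero satisfies it with probability tending to one. It excludes block models with few communities.

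Let $\mathcal Q(\Delta,\delta)$ be the class of models \eqref{eq:model} that satisfy both assumptions, with $\tau_k-\tau_{k-1}\ge\Delta$ for $k\in[K+1]$ and $\delta(\xi^{(k)},\xi^{(k+1)})\ge\delta$ for $k\in[K]$. Here $\Delta$ is a positive integer, and $K=0$ is allowed. Define
\[
\psi(D)=\frac1{\sqrt n\,D}+\frac1{(D\log n)^\beta}+\min\Big\{(nD)^{-\frac{2\beta}{2\beta+d}},\ \frac1D\Big\}.
\]
The third term is at most the first when $D\le n^{\beta/d-1/2}$.

\begin{proposition}\label{prop:test}
There is $r_*=r_*(d,\beta,B,\alpha)>0$ such that the following holds if $r_0\le r_*$. The tuning constants and positive constants $\Lambda_*,C_*,C_1,c_1$ can be chosen, depending only on $(d,\beta,B,\alpha,r_0,\pi_0)$, with this property. Suppose Assumptions \ref{as:link} and \ref{as:design} hold, and
\begin{equation}\label{eq:cond}
\Lambda\ge\Lambda_*,\qquad\min\{n,\ n^2\rho,\ n\rho L\}\ge C_* .
\end{equation}
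Let each of $I$ and $I'$ lie within a segment, with configurations $\xi$ and $\xi'$. Then with probability at least $3/4$,
\[
\widehat\Pi(I,I')\ge c_1\delta(\xi,\xi')-C_1\psi(n\rho L),\qquad\text{and}\qquad\widehat\Pi(I,I')\le C_1\psi(n\rho L)\ \text{ if }\xi=\xi'.
\]
\end{proposition}

Condition \eqref{eq:cond} allows layers with a bounded expected number of edges, as well as dense layers.

\begin{theorem}\label{thm:upper}
Suppose that $r_0\le r_*$, that \eqref{eq:cond} holds, and that
\[
\delta\ge(3C_1/c_1)\,\psi(n\rho L),\qquad\Delta\ge5\nu L .
\]
Run Algorithm 1 with $b=C_1\psi(n\rho L)$. Under every model in $\mathcal Q(\Delta,\delta)$, with probability at least $1-(T/L)e^{-\nu/8}$,
\[
\widehat K=K\quad\text{and}\quad|\widehat\tau_k-\tau_k|\le2\nu L\ \text{ for all }k\in[K].
\]
\end{theorem}

We next give the region in which no method can recover even the number of change points.

\begin{theorem}\label{thm:lower}
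There are positive constants $\alpha_*(d,\beta)$ and $\pi_*(d,r_0)$ such that the following holds for $B\ge1$, $\alpha\le\alpha_*$, $\pi_0\le\pi_*$ and every fixed $\Lambda$. Let $T\ge2\Delta$, $D=n\rho\Delta$ and $\delta\prec(\log n)^{-2\beta}$. Suppose that either
\[
\delta\prec\frac1{\sqrt n\,D}+\frac1{(D\log n)^\beta},
\]
or $\delta\le n^{-\epsilon}\psi(D)$ for some fixed $\epsilon>0$. Then
\[
\liminf_{n\to\infty}\ \inf_{\check K}\ \sup_{Q\in\mathcal Q(\Delta,\delta)}Q(\check K\ne K)\ge\frac12,
\]
where the infimum is over all estimators.
\end{theorem}

Call detection \emph{possible} if some procedure, uniformly over $\mathcal Q(\Delta,\delta)$ and with probability tending to one, has $\widehat K=K$ and localization error $o(\Delta)$. Call it \emph{impossible} if the conclusion of Theorem \ref{thm:lower} holds.

\begin{corollary}\label{cor:boundary}
Let $B\ge1$, $\alpha\le\alpha_*$, $r_0\le r_*$, $\pi_0\le\pi_*$ and $\Lambda\ge\Lambda_*$. Suppose $n^2\rho\ge C_*$ and $T\ge2\Delta$.

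(1) Let $T\simeq\Delta\to\infty$ and $D=n\rho\Delta\ge\log n$. Detection is possible if $\delta\succ\psi(D)$, and impossible if $\delta\le n^{-\epsilon}\psi(D)$ for a fixed $\epsilon>0$. If also $D\le n^{\beta/d-1/2}$, it is possible if $\delta\succ\delta^\circ$ and impossible if $\delta\prec\delta^\circ$, with $\delta^\circ$ as in \eqref{eq:boundary}.

(2) Let $n^{-\beta/d}\le\delta\prec(\log n)^{-2\beta}$, and put
\[
\Delta^\circ=1+\frac1{n\rho}\Big(\frac1{\sqrt n\,\delta}+\frac{\delta^{-1/\beta}}{\log n}\Big).
\]
Detection is possible if $\Delta\succ\Delta^\circ\log(T/\Delta)$, and impossible if $\Delta\prec\Delta^\circ$.
\end{corollary}

For example, take $d=1$, $\beta=2$ and $D=n^{1/4}$. The boundary is $n^{-1/2}(\log n)^{-2}$, which is polynomially smaller than $1/D=n^{-1/4}$ and polynomially larger than $1/(\sqrt nD)=n^{-3/4}$. In particular, detection can be possible when $D\delta$ is a negative power of $n$. This does not conflict with the impossibility theorem of \citet{Zhang2023}, whose class pools all parameter values with a given product and whose least favorable models have $\delta\simeq1$.

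\begin{remark}
The models with a change used to prove Theorem \ref{thm:lower} have one link, constant in time and of rank at most $2d+1$. A method that avoids false alarms over all smooth links therefore pays the term $(D\log n)^{-\beta}$ even against low-rank changes.
\end{remark}

\begin{remark}
Proposition \ref{prop:test} with $L=1$ and Theorem \ref{thm:lower} with $T=2$ also settle the problem of two networks. With constants as in Corollary \ref{cor:boundary} and $\log n\le n\rho\le n^{\beta/d-1/2}$, the minimax separation for testing $\xi=\xi'$ with both errors at most $1/4$ is of order $1/(n^{3/2}\rho)+(n\rho\log n)^{-\beta}$.
\end{remark}

\section{Conclusion}

Structural change points can be separated from arbitrary changes of a smooth link without any rank condition. Under the conditions of Corollary \ref{cor:boundary}, the boundary \eqref{eq:boundary} shows that not knowing the links adds the term $(D\log n)^{-\beta}$ to the rate familiar from fixed rank.

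Several questions remain. We solve \eqref{eq:ls} and \eqref{eq:stat} by exhaustive search and report no numerical experiments. The computational barrier of \citet{Lei2024} for multi-layer block models suggests that a fast method cannot cover the sparsest networks allowed here. The tuning depends on $\rho$ and on the model constants, and we do not claim that the localization error in Theorem \ref{thm:upper} is optimal. Links with $\beta<2$ or $\beta\le1+d/2$ are not covered.

\section*{Appendix A: Technical proofs}

The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, $T$, $L$, $\rho$, the links or the configurations. We use four standard facts on smooth functions; see \citet[Chapter VI]{Stein1970} and \citet{Nikolskii1975}.

\begin{itemize}
\item[(S1)] A function on $\X$ or on $[0,2]^m$ has an extension, $2\pi$-periodic in each variable, whose norm $\|\cdot\|_\gamma$ is larger by at most a constant factor. Such extensions are used without comment. Also $\|gh\|_\gamma\le C\|g\|_\gamma\|h\|_\gamma$, and $\|g\circ F\|_\gamma\le C\|g\|_\gamma$ if $\|F\|_{\max\{\gamma,1\}}$ is bounded.
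\item[(S2)] (Jackson.) For periodic $g$ and $N\ge1$, there is a trigonometric polynomial $g_N$ of degree $N$ with $\|g_N\|_\beta\le C\|g\|_\beta$ and $\sup|g-g_N|\le CN^{-\beta}\|g\|_\beta$.
\item[(S3)] (Bernstein.) For a trigonometric polynomial $g$ of degree $N$, one partial differentiation multiplies the supremum norm, or any H\"older norm, by at most $N$. Also $\|g\|_{\gamma}\le CN^{\gamma-\beta}\|g\|_\beta$ for fixed $\gamma>\beta$.
\item[(S4)] If $\gamma>d/2$, there is a bounded map $\varphi$ from $\X$ to a Hilbert space such that every $h:\X\to\R$ with $\|h\|_\gamma<\infty$ has the form $h(x)=\langle\theta_h,\varphi(x)\rangle$, with $\|\theta_h\|\le C\|h\|_\gamma$. Indeed, a periodic extension of $h$ has Sobolev norm of order $\gamma'\in(d/2,\gamma)$ at most $C\|h\|_\gamma$, and one takes for $\varphi$ the real Fourier basis with weights $(1+|\omega|)^{-\gamma'}$.
\end{itemize}

\noindent\textbf{Proof of Lemma \ref{lem:glue}.} We use the following theorem of \citet{Fefferman2005a,Fefferman2005b}. There are $k^\#$ and $C$, depending only on $d$ and $\beta$, with this property. Let $Y\subset\R^d$ be finite, $h:Y\to\R$ and $\epsilon:Y\to[0,\infty)$. Suppose that for every subset of $Y$ with at most $k^\#$ points, some $g$ on $\R^d$ with $\|g\|_\beta\le\lambda$ satisfies $|g-h|\le\epsilon$ on that subset. Then some $g$ with $\|g\|_\beta\le C\lambda$ satisfies $|g-h|\le C\epsilon$ on all of $Y$.

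Let $M=\max\{k^\#,2\}+1$. Take any $g_1,\dots,g_M$ with $\|g_l\|_\beta\le\lambda$, and put $\epsilon_i=\max_{l:\,i\notin S_l}|\xi'_i-g_l(\xi_i)|$. Among the nodes that share a position in $\xi$, choose as representative one with the smallest $\epsilon_i$. Any $k^\#$ representatives avoid some $S_l$, and $g_l$ fits each of them within its $\epsilon_i$. Applying the theorem to each coordinate gives $g$ with $\|g\|_\beta\le C\lambda$ and $|\xi'_i-g(\xi_i)|\le C\epsilon_i$ for all representatives $i$.

Any other node $j$ and its representative $i$ also avoid a common $S_l$. Hence $|\xi'_j-\xi'_i|\le\epsilon_i+\epsilon_j\le2\epsilon_j$, and so $|\xi'_j-g(\xi_j)|\le C\epsilon_j$. The lemma follows from $\sum_i\epsilon_i^2\le\sum_l\sum_{i\notin S_l}|\xi'_i-g_l(\xi_i)|^2$. \hfill$\blacksquare$

\medskip
The proof of Proposition \ref{prop:test} needs two more lemmas. Write
\[
\sigma=(n\rho L)^{-1/2},\qquad\zeta=(nL)^{-1/2},\qquad\psi=\psi(n\rho L).
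\]
We take $C_*\ge1$, so that $\zeta\le\sigma\le1$ and $\zeta\le n^{-1/2}$. Let $\mathcal F$ be generated by the partition, the edges within $S$ and the labels $s_e$ of both windows. Then $a^s_i:=\E(\widehat a^s_i\mid\mathcal F)=F_s(\xi_i)$, where
\[
F_s(x)=\frac2{|\mathcal E|}\sum_{e=(t,j)\in\mathcal E:\ s_e=s}f_t(x,\xi_j)W_e\in[0,2]^m .
\]
In the same way, $b^s_i:=\E(\widehat b^s_i\mid\mathcal F)=F'_s(\xi'_i)$ for maps $F'_s$ built from $I'$. All four maps have norm $\|\cdot\|_\beta$ at most $2B$.

\begin{lemma}\label{lem:embed}
There is $r_*(d,\beta,B,\alpha)>0$ such that, if $r_0\le r_*$, then for each $\epsilon>0$ there are constants $m$ and $C$ with the following property. If $\min\{n,n^2\rho,n\rho L\}\ge C$, then with probability at least $1-\epsilon$ we have $\|F_1-F_2\|_{\beta-1}\le C\zeta$, and there is $G:\R^m\to\R^d$ with $\|G\|_\beta\le C$ and $G(F_1(x))=x$ for all $x\in\X$.
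\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:embed}.} Give $\R^{\mathcal E}$ the inner product that averages over $\mathcal E$. Let $\phi(x)=(f_t(x,\xi_j))_{(t,j)\in\mathcal E}$, which is Lipschitz with constant $B_1=\sqrt dB$. Let $W^{(a)}\in\R^{\mathcal E}$ collect the $a$-th entries of the vectors $W_e$. The $a$-th coordinate of $F=(F_1+F_2)/2$ is $\langle\phi(\cdot),W^{(a)}\rangle$. Let $r\le1/2$ be a constant depending only on $(d,\beta,B,\alpha)$, to be chosen in Step 3, and put $\epsilon_1=r\alpha^2/(32B_1)$ and $r_*=\epsilon_1/(4B_1)$.

\emph{Step 1: the reference set.} Apply Hoeffding's inequality for sampling without replacement to the cells of an arbitrarily fine fixed grid. It shows that the 1-Wasserstein distance between the empirical laws of $(\xi_j)_{j\in S}$ and $(\xi_j)_{j\in[n]}$ tends to zero in probability, uniformly in $\xi$. By symmetry of $f_t$, the functions $\{f_t(y,\cdot)-f_t(y',\cdot)\}^2$ are uniformly Lipschitz. Thus, with probability tending to one, every ball of radius $2r_0$ centered in $\X$ contains at least $\pi_0|S|/2$ nodes of $S$, and
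\begin{equation}\label{eq:coarse}
\|\phi(y)-\phi(y')\|\ge\alpha|y-y'|/2\qquad\text{whenever }|y-y'|\ge r .
\end{equation}

\emph{Step 2: the block model fit.} The logarithm of the number of candidates in \eqref{eq:ls} is at most $n\log m+Lm^2\log(m+1)$. For each candidate, Bernstein's inequality gives
\[
\mathbb P\Big(\Big|\sum_{t,\,i<j}\big\{A_{t,ij}/\rho-f_t(\xi_i,\xi_j)\big\}\Theta_t(z_i,z_j)\Big|>m^{-2/d}Ln^2\Big)\le2\exp\big(-m^{-4/d}Ln^2\rho/3\big).
\]
If $n^2\rho$ and $n\rho L$ are large in terms of $m$, then none of these events occurs, with probability at least $1-2e^{-n}$. Dividing $\X$ into $\lfloor m^{1/d}\rfloor^d$ cubes gives a candidate with entrywise error at most $Cm^{-1/d}$. Comparing the minimizer with this candidate, and bounding the diagonal terms by one, we obtain
\[
\frac1{|S|}\sum_{i\in S}\|W^{(\widehat z_i)}-\phi(\xi_i)\|^2\le C(m^{-2/d}+n^{-1}),
\]
where $C$ does not depend on $m$. Choose $m$ so that the right side is below $\pi_0\epsilon_1^2/8$ for large $n$. Every ball in Step 1 then contains a node $i\in S$ with $\|W^{(\widehat z_i)}-\phi(\xi_i)\|\le\epsilon_1/2$. Since $2r_0B_1\le\epsilon_1/2$,
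\begin{equation}\label{eq:net}
\min_{a\in[m]}\|W^{(a)}-\phi(y)\|\le\epsilon_1\qquad\text{for all }y\in\X .
\end{equation}

\emph{Step 3: $F$ separates points.} Let $x\ne x'$. If $|x-x'|\ge r$, set $(y,y')=(x,x')$. Otherwise set $y'=(1-r)x$ and $y=y'+r(x-x')/|x-x'|$, both of which lie in $\X$. Put
\[
v=\frac{\phi(x)-\phi(x')}{|x-x'|},\qquad v'=\frac{\phi(y)-\phi(y')}{|y-y'|}.
\]
In the first case $v=v'$. In the second, $v$ and $v'$ average the same directional derivative over two segments within distance $(1+\sqrt d)r$ of $x$, so $\|v-v'\|\le Cr$ because $\beta\ge2$. By \eqref{eq:coarse}, $\langle v,v'\rangle\ge\alpha^2/4-CB_1r$, and we choose $r$ so that this is at least $\alpha^2/8$. Take indices $a$ and $a'$ for $y$ and $y'$ from \eqref{eq:net}. Then
\[
\frac{2|F(x)-F(x')|}{|x-x'|}\ge\langle v,W^{(a)}-W^{(a')}\rangle\ge\frac{r\alpha^2}8-2B_1\epsilon_1=\frac{r\alpha^2}{16}.
\]

\emph{Step 4: the two halves.} Given $S$ and the $W_e$, the map $F_1-F_2$ is an average of $|\mathcal E|\simeq\zeta^{-2}$ functions with independent random signs. The derivatives of these functions of order at most $\lceil\beta\rceil-1$ are uniformly bounded and uniformly H\"older on $\X$. By Dudley's entropy bound, each such derivative of $F_1-F_2$ has expected supremum norm at most $C\zeta$. Since $\lceil\beta\rceil-1\ge\beta-1$, we get $\|F_1-F_2\|_{\beta-1}\le C\zeta$ with probability at least $1-\epsilon/2$. As $\beta-1\ge1$ and $\zeta\to0$, Step 3 now gives
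\begin{equation}\label{eq:bilip}
|F_1(x)-F_1(x')|\ge c|x-x'|\qquad\text{for all }x,x'\in\X .
\end{equation}

\emph{Step 5: the inverse.} Fix $x_0\in\X$. By \eqref{eq:bilip}, the Jacobian of $F_1$ at $x_0$ has a left inverse $\bm H$ of bounded norm. By the inverse function theorem, $\bm HF_1$ is invertible on a ball of constant radius about $x_0$, and the inverse has bounded norm $\|\cdot\|_\beta$. So $(\bm HF_1)^{-1}\circ\bm H$ is defined on a ball of constant radius about $F_1(x_0)$. If this radius is small enough, \eqref{eq:bilip} shows that the map sends every point $F_1(x)$ of the ball, $x\in\X$, to $x$. Boundedly many balls of half that radius cover $F_1(\X)$, and a smooth partition of unity combines the local maps into $G$. \hfill$\blacksquare$

\medskip
The next lemma describes the product in \eqref{eq:residual}. For $i\notin S$ and $s\in\{1,2\}$, expand
\[
H(z)=e^{-z^\top a^s_i}\prod_{e\in\mathcal E}(1+z^\top Z^s_{ie})=\sum_\kappa H^s_{i\kappa}z^\kappa,\qquad z\in\mathbb C^m,
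\]
where $\kappa$ ranges over multi-indices and $|\kappa|$ denotes their order. Taking $z=\mathrm i\omega$ shows that
\begin{equation}\label{eq:expand}
\widehat R^s_i(g)=\widehat b^s_i-\sum_\kappa H^s_{i\kappa}\,\partial^\kappa g(a^s_i).
\end{equation}

\begin{lemma}\label{lem:product}
We have $H^s_{i0}=1$. Conditionally on $\mathcal F$, $\E H^s_{i\kappa}=0$ if $|\kappa|=1$, and for all $\kappa$ and $\lambda>0$,
\[
|\E H^s_{i\kappa}|\le C\zeta^{|\kappa|},\qquad\Var(H^s_{i\kappa})\le C\sigma^2\lambda^{2-2|\kappa|}e^{C\lambda^2\sigma^2},
\]
where $C$ depends only on $m$ and $M$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:product}.} The linear part of $H$ is $z^\top(\widehat a^s_i-a^s_i)$, which has mean zero. Let all coordinates of $z$ have modulus $\lambda$, and put $X_e=z^\top Z^s_{ie}$ and $\mu_e=\E X_e$. Then
\[
\sum_e|\mu_e|^2\le C\lambda^2\zeta^2,\qquad\sum_e\E|X_e|^2\le C\lambda^2\sigma^2 .
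\]
Now $H(z)$ is the product of the independent variables $Y_e=(1+X_e)e^{-\mu_e}$. From $|1+x|^2=1+2\operatorname{Re}x+|x|^2$ and $1+y\le e^y$, we get $|\E Y_e|^2\le\exp(|\mu_e|^2)$ and $\E|Y_e|^2\le\exp(\E|X_e|^2)$.

The first inequality gives $|\E H(z)|\le C$ when $\lambda=1/\zeta$, and Cauchy's estimate yields the bound on the means. Next, $\Var(Y_e)\le e^{2|\mu_e|}\E|X_e|^2\le e^{1+|\mu_e|^2}\E|X_e|^2$. A telescoping sum gives
\[
\Var H(z)=\prod_e\E|Y_e|^2-\prod_e|\E Y_e|^2\le\sum_e\Var(Y_e)\prod_{e'\ne e}\E|Y_{e'}|^2\le C\lambda^2\sigma^2e^{C\lambda^2\sigma^2}.
\]
By Parseval's identity, the average of the left side over the arguments of the coordinates of $z$ equals $\sum_\kappa\lambda^{2|\kappa|}\Var(H^s_{i\kappa})$. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:test}.} Let $\epsilon=1/(24M)$ and consider one statistic $\widehat\Pi(I'\mid I;S)$. We condition on $\mathcal F$ and assume that the conclusion of Lemma \ref{lem:embed} holds in both windows, with left inverses $G$ of $F_1$ and $G'$ of $F'_1$. This event has probability at least $1-2\epsilon$. Given $\mathcal F$, the processes $\widehat R^s_i(\cdot)$ use disjoint sets of edges and are independent over $(i,s)$. Write $\langle v,v'\rangle_n=n^{-1}\sum_{i\notin S}v_i^\top v'_i$, with norm $\|\cdot\|_n$.

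Take $c_N\le1/4$. For large $n$, the definition of $N$ gives
\begin{equation}\label{eq:N}
N\zeta\le\frac14,\qquad N^2\sigma^2\le c_N^2\log n,\qquad N^{-2\beta}\le C\psi,\qquad N^{-\beta}\zeta\le C\psi .
\end{equation}
For the third bound, use $N^{-2\beta}\le C\{(\sigma^2/\log n)^\beta+\zeta^{2\beta}\}$ and $\zeta^{2\beta}\le\sigma^2/n$. For the fourth, use $N\ge c/\sigma$ and $\sigma^\beta\zeta\le\sigma^2/\sqrt n$.

\emph{Step 1: decomposition.} By \eqref{eq:expand},
\[
\widehat R^s_i(g)=b^s_i-g(a^s_i)+q^s_i(g)+\varepsilon^s_i(g),
\]
where $\varepsilon^s_i(g)=\widehat R^s_i(g)-\E\widehat R^s_i(g)$ and $q^s_i(g)=-\sum_{|\kappa|\ge2}\E H^s_{i\kappa}\,\partial^\kappa g(a^s_i)$. The second derivatives of $g\in\mathcal G$ are bounded, so Lemma \ref{lem:product} and (S3) give
\[
|q^s_i(g)|\le C\sum_{|\kappa|\ge2}\zeta^{|\kappa|}N^{|\kappa|-2}\le C\zeta^2\le C\sigma/\sqrt n .
\]
Let $R_i=b^1_i-g(a^1_i)$, $y_i=u(\widehat a^1_i)-u(a^1_i)$ and $v_g=g\circ F_1-g\circ F_2$, and define
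\begin{equation}\label{eq:w}
w_i=(F'_2-F'_1)(\xi'_i)+v_g(\xi_i)+u(F_1(\xi_i)).
\end{equation}
The objective in \eqref{eq:stat} is then
\begin{equation}\label{eq:J}
\mathcal J(g,u)=\langle R+\varepsilon^1+q^1,\ R+w+\varepsilon^2+q^2+y\rangle_n .
\end{equation}
The map $v_g$ equals the Jacobian of $g$, averaged over the segment from $F_2$ to $F_1$, times $F_1-F_2$. Hence $\|v_g\|_{\beta-1}\le C\zeta$ by (S1), and $|w_i|\le C\zeta$. Every $u\in\mathcal U$ is $C\zeta$-Lipschitz, so $\E\sup_u\|y\|_n\le C\zeta\sigma\le C\sigma/\sqrt n$.

\emph{Step 2: representation of the noise.} Fix $\gamma$ with $\max\{d/2,\beta-2\}<\gamma<\beta-1$, and let $\eta=\beta-1-\gamma\in(0,1)$. By (S1) and (S3), $\|(\partial^\kappa g)\circ F_s\|_\gamma\le Cc_\kappa$, where $c_\kappa=1$ for $|\kappa|=1$ and $c_\kappa=N^{|\kappa|-1-\eta}$ for $|\kappa|\ge2$.

In this step and the next we treat each of the $m$ coordinates of the residuals separately. By (S4), $\partial^\kappa g(a^s_i)=\langle\theta_\kappa,\varphi(\xi_i)\rangle$ with $\|\theta_\kappa\|\le Cc_\kappa$. In a direct sum of Hilbert spaces, put
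\[
\theta^s_g=\Big(1,\ \big(-2^{-|\kappa|}\theta_\kappa/c_\kappa\big)_{\kappa\ne0}\Big),\qquad
\Phi^s_i=\Big(\widehat b^s_i-b^s_i,\ \big(2^{|\kappa|}c_\kappa(H^s_{i\kappa}-\E H^s_{i\kappa})\varphi(\xi_i)\big)_{\kappa\ne0}\Big).
\]
Then $\varepsilon^s_i(g)=\langle\theta^s_g,\Phi^s_i\rangle$ and $\|\theta^s_g\|\le C$. The $\Phi^s_i$ are independent, centered and do not depend on $g$. Apply Lemma \ref{lem:product} with $\lambda=1$ for $|\kappa|=1$ and with $\lambda=4N$ for $|\kappa|\ge2$. Since $\sum_\kappa4^{-|\kappa|}<\infty$,
\[
\E\|\Phi^s_i\|^2\le C\bar\sigma^2,\qquad\text{where }\ \bar\sigma^2=\sigma^2\big(1+N^{-2\eta}e^{C_2N^2\sigma^2}\big)
\]
and $C_2$ depends only on $m$ and $M$. Choose $c_N$ so that $C_2c_N^2\le\eta/(8\beta)$.

Let $N_0=\lceil\psi^{-1/(2\beta)}\rceil$ and $p=\min\{N_0^d,n\}$. We claim that
\begin{equation}\label{eq:budget}
\bar\sigma^2\big(n^{-1/2}+p/n\big)\le C\psi .
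\end{equation}
The third term of $\psi$ ensures that $\sigma^2\le\psi$ or $\sigma^2/n\le\psi^{1+d/(2\beta)}$. In either case $\sigma^2p/n\le C\psi$, so \eqref{eq:budget} holds with $\sigma$ in place of $\bar\sigma$. If $N\ge n^{1/(16\beta)}$, then $\bar\sigma^2\le2\sigma^2$ by \eqref{eq:N}, and the claim follows. Otherwise \eqref{eq:N} gives $\psi\ge cn^{-1/8}$, $p\le Cn^{1/8}$ and $\bar\sigma^2\le2n^{1/16}$, and the claim follows again.

\emph{Step 3: uniform bounds.} Say that a family of nonrandom vectors has \emph{width} at most $\varpi$ if there are Hilbert space vectors $\varphi_i$ with $n^{-1}\sum_i\|\varphi_i\|^2\le\varpi^2$ such that each member has the form $v_i=\langle\theta,\varphi_i\rangle$ with $\|\theta\|\le1$. For such a family, independence gives
\begin{equation}\label{eq:width}
\E\sup_{g,v}|\langle\varepsilon^s(g),v\rangle_n|\le C\,\E\Big\|\frac1n\sum_i\Phi^s_i\otimes\varphi_i\Big\|\le\frac{C\bar\sigma\varpi}{\sqrt n}.
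\end{equation}
The same computation with $\Phi^1_i\otimes\Phi^2_i$ bounds $\E\sup_g|\langle\varepsilon^1,\varepsilon^2\rangle_n|$ by $C\bar\sigma^2/\sqrt n\le C\psi$. Also $\E\sup_g\|\varepsilon^s\|_n\le C\bar\sigma$.

By \eqref{eq:w}, $w$ is a fixed vector with entries of size at most $C\zeta$, plus the values at the $\xi_i$ of a function with norm $\|\cdot\|_\gamma$ at most $C\zeta$. By (S4), these vectors have width at most $C\zeta$. Hence $\E\sup_{g,u}|\langle\varepsilon^1,w\rangle_n|\le C\psi$.

To handle $\langle\varepsilon^s,R\rangle_n$, let $h_j$ be the approximation of degree $2^jN_0$ to $g\circ F_1$ given by (S1) and (S2), and write
\[
R_i=\{b^1_i-h_0(\xi_i)\}-\sum_{j\ge0}(h_{j+1}-h_j)(\xi_i).
\]
The first vector has norm at most $\|R\|_n+C\sqrt\psi$ and lies in a linear space of dimension at most $Cp$. The $j$-th increment has norm at most $C2^{-j\beta}\sqrt\psi$ and lies in a linear space of dimension at most $C2^{jd}p$. These spaces do not depend on $g$. Using an orthonormal basis, we see that the $\|\cdot\|_n$-unit ball of a space of dimension $p'$ has width at most $\sqrt{p'}$. By \eqref{eq:width} and \eqref{eq:budget},
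\[
\E\sup_g\frac{|\langle\varepsilon^s,R\rangle_n|}{\|R\|_n+\sqrt\psi}\le C\bar\sigma\sqrt{p/n}\ \sum_{j\ge0}2^{j(d/2-\beta)}\le C\sqrt\psi .
\]

By Markov's inequality, all the suprema in this step and $\sup_u\|y\|_n$ obey their bounds simultaneously, with larger constants, with conditional probability at least $1-\epsilon$. On this event, the Cauchy--Schwarz inequality bounds the terms of \eqref{eq:J} that contain $q^1$, $q^2$ or $y$ by $C\sigma n^{-1/2}(\|R\|_n+\bar\sigma)$. Therefore
\begin{equation}\label{eq:uniform}
\big|\mathcal J(g,u)-\langle R,R+w\rangle_n\big|\le C\big(\sqrt\psi\,\|R\|_n+\psi\big)\qquad\text{for all }g\in\mathcal G,\ u\in\mathcal U .
\end{equation}

\emph{Step 4: no change.} Suppose $\xi=\xi'$. Then $b^1_i=(F'_1\circ G)(a^1_i)$, and $\|F'_1\circ G\|_\beta$ is bounded independently of $\Lambda_1$ and $\Lambda_2$. If $\Lambda_1$ is large enough, (S1) and (S2) give $g\in\mathcal G$ with $\max_i|R_i|\le CN^{-\beta}$. By \eqref{eq:uniform} and \eqref{eq:N},
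\[
\widehat\Pi(I'\mid I;S)\le\sup_u\mathcal J(g,u)\le C\big(N^{-2\beta}+N^{-\beta}\zeta+\psi\big)\le C\psi .
\]

\emph{Step 5: general configurations.} Given $g\in\mathcal G$, take
\[
u=(F'_1-F'_2)\circ G'\circ g-v_g\circ G .
\]
By (S1), $\|u\|_{\beta-1}\le C\zeta$ with $C$ independent of $\Lambda_2$, so $u\in\mathcal U$ if $\Lambda_2$ is large enough. Since $\xi'_i=G'(b^1_i)$ and $\xi_i=G(a_i^1)$, formula \eqref{eq:w} becomes
\[
w_i=(F'_1-F'_2)\big(G'(g(a^1_i))\big)-(F'_1-F'_2)\big(G'(b^1_i)\big).
\]
Thus $|w_i|\le C\zeta|R_i|\le|R_i|/4$ for large $n$, and \eqref{eq:uniform} gives $\mathcal J(g,u)\ge\|R\|_n^2/2-C\psi$. The map $\widetilde g=G'\circ g\circ F_1$ has $\|\widetilde g\|_\beta\le\Lambda_3$ for a constant $\Lambda_3$, and $|\xi'_i-\widetilde g(\xi_i)|\le C|R_i|$. As $g$ was arbitrary,
\[
\widehat\Pi(I'\mid I;S)\ge c\,\dd^S_{\Lambda_3}(\xi'\mid\xi)-C\psi .
\]

Steps 4 and 5 hold for all $M$ reference sets and both directions with probability at least $1-2M\cdot3\epsilon=3/4$. Let $\Lambda_*=C\Lambda_3$, with $C$ from Lemma \ref{lem:glue}. Since $\dd_\Lambda$ is nonincreasing in $\Lambda$, that lemma completes the proof. \hfill$\blacksquare$

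\medskip
\noindent\textbf{Proof of Theorem \ref{thm:upper}.} Call a block active if it contains a change point, and quiet if neither it nor its two neighbors contain one. The neighbors of a quiet block lie in one segment. Since $\Delta\ge5\nu L$, each change point lies in a block with two neighbors, and these lie in the segments before and after the change. The indices of different active blocks differ by at least five.

By Proposition \ref{prop:test}, each of the $\nu$ statistics of an active block exceeds $b$ with probability at least $3/4$, and each of those of a quiet block does so with probability at most $1/4$. The $\nu$ statistics are independent. By Hoeffding's inequality and a union bound, with probability at least $1-(T/L)e^{-\nu/8}$ all active blocks are flagged and no quiet block is. Each maximal run then consists of one active block and possibly its neighbors, which proves the theorem. \hfill$\blacksquare$

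\medskip
\noindent\textbf{Proof of Theorem \ref{thm:lower}.} We construct a null and an alternative prior. Each gives mass $1-o(1)$ to $\mathcal Q(\Delta,\delta)$, their numbers of change points differ by one, and the two mixtures are at $L^1$ distance $o(1)$. The theorem then follows by Le Cam's argument. Passing to subsequences and halving $\epsilon$, it suffices to treat the three cases below.

\emph{Anchors and links.} Tile $\X$ by cubes of side $1/a$, where the integer $a\ge\sqrt d/r_0$ is large, and let $\mathcal A$ be the set of their centers. This set is symmetric and disjoint from $\mathcal B=[-1/(4a),1/(4a)]^d$. Call $n_1=\lfloor n/2\rfloor$ nodes mobile, and spread the other nodes, the anchors, evenly over $\mathcal A$. For large $n$, Assumption \ref{as:design} holds with $\pi_*=1/(3|\mathcal A|)$.

Let $\vartheta$ be a smooth function that vanishes on $[-1/2,1/2]$ but not on all of $[-1,1]$, and apply it to vectors coordinatewise. Call $w:\X\to\R$ admissible if it is supported in $\mathcal B$ and $\|w\|_\beta\le1/(2d)$. For such $w$, write $\widetilde x=x+w(x)\bm e_1$ and
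\[
f^w(x,y)=\frac12+c_0\big\{\widetilde x^\top\vartheta(y)+\vartheta(x)^\top\widetilde y\big\}.
\]
For small $c_0=c_0(d,\beta)$, this link takes values in $[1/4,3/4]$ and $\|f^w(\cdot,y)\|_\beta\le1$. For $y\in\mathcal A$,
\[
f^w(x,y)-f^w(x',y)=c_0\big\{(\widetilde x-\widetilde x')^\top\vartheta(y)+(\vartheta(x)-\vartheta(x'))^\top y\big\}.
\]
The $2d$ coordinate functions of $y$ and $\vartheta(y)$ are linearly independent on $\X$. Their Gram matrix under the uniform law on $\mathcal A$ is therefore bounded below, uniformly over large $a$. As $|\widetilde x-\widetilde x'|\ge|x-x'|/2$, Assumption \ref{as:link} holds with some $\alpha_*(d,\beta)>0$.

\emph{Time periods.} The first period is $[1,\Delta]$. If $T<3\Delta$, the second is $(\Delta,T]$. Otherwise the second is $(\Delta,2\Delta]$, and $(2\Delta,T]$ is a final segment. In that segment the link is $f^0$, all mobile nodes sit at the origin, and half of the anchors at each $y\in\mathcal A$, rounded down, have moved to $-y$. Both assumptions still hold. Since nodes with a common position are separated, this last change has magnitude at least $c>\delta$. The final segment has the same fixed law under both priors and can be ignored.

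Under the null prior, no node moves between the two periods, and the link changes from $f^0$ to $f^w$. Under the alternative prior, the link stays $f^0$ and mobile nodes move. Mobile nodes always lie in $[-1/2,1/2]^d$, where $\vartheta=0$. Hence only the edges between mobile nodes and anchors carry information, and they have probabilities $\rho\{1/2+c_0\widetilde x^\top\vartheta(y)\}$. Let $Q(x,x')$ be the law of these edges for one mobile node when $\widetilde x$ equals $x$ in the first period and $x'$ in the second.

\emph{A derivative bound.} Let $Q_s$ be a product of Bernoulli laws whose parameters $p_e$ are affine in $s$, with slopes $p'_e$. Put $\iota_e=(p'_e)^2/\{p_e(1-p_e)\}$. Then
\[
\frac{\partial_s^JQ_s}{Q_s}=J!\sum_{|U|=J}\ \prod_{e\in U}\frac{p'_e(A_e-p_e)}{p_e(1-p_e)} .
\]
The summands are orthogonal, so the second moment is $(J!)^2\sum_{|U|=J}\prod_{e\in U}\iota_e\le J!(\sum_e\iota_e)^J$. Suppose that $q$ mobile nodes are translated by $s\bm e_1$ in one or both periods. Then $\sum_e\iota_e\le CqD$, and
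\begin{equation}\label{eq:deriv}
\|\partial^J_sQ_s\|_{L^1}\le\sqrt{J!}\,(CqD)^{J/2}.
\end{equation}

\emph{Case 1: $\delta\prec(D\log n)^{-\beta}$.} Let $u=\sqrt{8\delta}$, $h=C_hu^{1/\beta}$ and $J=\lceil\log n\rceil$. Let $\chi$ be a fixed smooth function supported in $\mathcal B$ and equal to one on $\mathcal B/2$, and put $w(x)=u\cos(\pi x_1/h)\chi(x)$. This is admissible if the constant $C_h$ is large. Under both priors, place the mobile nodes independently at $x_l=lh\bm e_1$, with $l\sim\mathrm{Binomial}(J,1/2)$. Since $\delta\prec(\log n)^{-2\beta}$, we have $Jh\to0$, and so $w(x_l)=(-1)^lu$. Under the alternative, each mobile node moves by $\pm u\bm e_1$ with an independent fair sign.

For one node, the null mixture minus the alternative mixture is
\[
\frac12\sum_{l=0}^J2^{-J}\binom Jl(-1)^l\big\{Q(x_l,x_l+u\bm e_1)-Q(x_l,x_l-u\bm e_1)\big\}.
\]
Up to sign, this is $2^{-J-1}$ times the difference of two finite differences of order $J$ and step $h$. By \eqref{eq:deriv}, its $L^1$ norm is at most $(CJDh^2)^{J/2}$. As $JDh^2\simeq\delta^{1/\beta}D\log n\to0$, this is eventually below $n^{-2}$. The mobile nodes are independent, so the total distance is at most $1/n$.

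It remains to check the magnitude of the change. The mobile nodes form at most $J+1$ groups with a common old position, and any map $g$ is constant on each group. Hence
\[
n\,\dd_\Lambda(\xi'\mid\xi)\ge u^2\Big\{n_1-\sum_{\text{groups}}\frac{(\text{sum of the signs in the group})^2}{\text{size of the group}}\Big\}.
\]
The subtracted sum has mean at most $J+1$. By Markov's inequality, $\dd_\Lambda(\xi'\mid\xi)\ge u^2/4\ge\delta$ with probability tending to one.

\emph{Case 2: $\delta\prec1/(\sqrt nD)$.} Take $w=0$ and place all mobile nodes at the origin. Under the alternative they move as in Case 1, and the magnitude is bounded below in the same way. For one node, the chi-square divergence between the two mixtures satisfies
\[
1+\chi^2=\frac12\prod_e(1+u^2\iota_e)+\frac12\prod_e(1-u^2\iota_e)\le\cosh(Cu^2D)\le e^{C\delta^2D^2}.
\]
The total chi-square divergence is at most $e^{Cn\delta^2D^2}-1\to0$.

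\emph{Case 3: $\delta\le n^{-\epsilon}\min\{(nD)^{-2\beta/(2\beta+d)},1/D\}$.} Fix an integer $J>2/\epsilon$ and let $k=\lceil\beta\rceil$. Put $u=C_u\sqrt\delta$ and $h=C_hu^{1/\beta}$. Choose $N_1\simeq\min\{h^{-d},n\}$ sites $x_j$ in $h\mathbb Z^d\cap\mathcal B/2$, with $N_1\le n_1$, that form disjoint runs of $k+1$ consecutive lattice points in the direction $\bm e_1$. Place $q=\lfloor n_1/N_1\rfloor$ mobile nodes at each site, and keep the remaining ones at $\bm e_1/2$.

Let $\mu_0$ be uniform on distinct points $z_1,\dots,z_J\in[-1,1]$, with Lagrange polynomials $\mathcal L_1,\dots,\mathcal L_J$. For a constant $z_*>1$, obtain $\mu_1$ from $\mu_0$ by adding mass $\epsilon_0$ at $z_*$ and subtracting $\epsilon_0\mathcal L_l(z_*)$ at each $z_l$. For a small constant $\epsilon_0\in(0,1/2)$, this is a probability measure with the same first $J-1$ moments as $\mu_0$.

Under the null, let $w(x)=u\sum_j\omega_j\chi_0((x-x_j)/h)$, where the $\omega_j$ are independent with law $\mu_0$, and $\chi_0$ is smooth, supported in the ball of radius $1/3$ and equal to one at the origin. This is admissible for a large $C_h$ that does not depend on $C_u$ or $z_*$. Under the alternative, the nodes at $x_j$ move by $u\omega_j\bm e_1$, where the $\omega_j$ are independent with law $\mu_1$. By Taylor's formula and \eqref{eq:deriv}, the $L^1$ distance for one site is at most $C(\delta qD)^{J/2}$. Also
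\[
\delta qD\le C\max\{\delta^{1+d/(2\beta)}nD,\ \delta D\}\le Cn^{-\epsilon}.
\]
The total distance is thus at most $Cn^{1-\epsilon J/2}\to0$.

Call a run good if $\omega_j=z_*$ at its first site and $|\omega_j|\le1$ at the others. Since $N_1\to\infty$, a constant fraction of the runs are good with probability tending to one under the alternative. Along a good run, the $k$-th difference of the first coordinate of the new positions is at least $(z_*-2^k)u$ in absolute value. For a map with $\|g\|_\beta\le\Lambda$, the same difference is at most $C\Lambda h^\beta=C\Lambda C_h^\beta u$. Take $z_*=2^{k+1}+C\Lambda C_h^\beta$. Every such $g$ then misses by at least $u$ at some site of every good run. As $qN_1\ge n_1/2$, we get $\dd_\Lambda(\xi'\mid\xi)\ge cu^2$ with $c$ independent of $C_u$. Choosing $C_u=c^{-1/2}$ completes the proof. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:boundary}.} (1) Suppose $\delta\succ\psi(D)$. We have $\psi(D/x)\le x^\beta\psi(D)$ for $x\ge1$. Theorem \ref{thm:upper} therefore applies with $L=\lfloor\Delta/\nu^2\rfloor$ if $\nu\to\infty$ slowly enough. The failure probability is $O(\nu^2e^{-\nu/8})$ and the localization error is at most $2\Delta/\nu$. When $D\le n^{\beta/d-1/2}$, we have $\psi(D)\simeq\delta^\circ$. Since $D\ge\log n$ gives $\psi(D)\preceq(\log n)^{-2\beta}$, both impossibility statements follow from Theorem \ref{thm:lower}.

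(2) Take $L=\lceil C\Delta^\circ\rceil$ with $C$ large. Then $n\rho L\ge C$, and the first two terms of $\psi(n\rho L)$ are at most $\delta/C$. Since $\delta^{-d/(2\beta)}\le\sqrt n$, we also have $n^2\rho L\ge C\delta^{-1-d/(2\beta)}$, so the third term is at most $\delta/\sqrt C$. Take $\nu=\lceil16\log(T/L)\rceil$. If $\Delta\succ\Delta^\circ\log(T/\Delta)$, then
\[
\nu L/\Delta\preceq(L/\Delta)\{\log(T/\Delta)+\log(\Delta/L)\}\to0,
\]
and Theorem \ref{thm:upper} applies with failure probability at most $L/T\to0$.

Conversely, if $\Delta\prec\Delta^\circ$, then $D\prec1/(\sqrt n\,\delta)+\delta^{-1/\beta}/\log n$ because $\Delta\ge1$. This implies $\delta\prec\delta^\circ$, and Theorem \ref{thm:lower} applies. \hfill$\blacksquare$

\end{document}
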